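# A short proof of local quadratic convergence of the affine scaling interior Levenberg–Marquardt method at nondegenerate solutions under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main local convergence theorem of Zhu (2008) for an affine scaling Levenberg–Marquardt method with nonmonotone line search. The hypotheses are his: a nondegenerate (hence interior) solution, a local error bound, and a uniform quadratic bound on the linearization error of the locally Lipschitz residual. The conclusion is Q-quadratic convergence, in place of Q-order 3/2. One elementary inequality, applied at the current point and again at the trial point, controls both the Levenberg–Marquardt parameter and the next residual. We also show by an example that the accompanying global convergence theorems do not hold as stated.

*MSC:* 65H10; 65K05; 90C30

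*Keywords:* Levenberg–Marquardt method; Affine scaling; Error bound; Quadratic convergence

## 1. Introduction

We study the system

$$H(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $H$ takes values in $\mathbb R^m$ and is locally Lipschitz on an open set containing $\Omega$. The box has nonempty interior, and its bounds may be infinite. The solution set $X^*$ is closed, and its points need not be isolated.

Yamashita and Fukushima [12] showed that a local error bound can replace nonsingularity in the analysis of the Levenberg–Marquardt method with parameter $\|H(x)\|^2$. Kanzow, Yamashita and Fukushima [10] extended this to convex constraints. Zhu [13] adapted their argument to an affine scaling method whose parameter is proportional to the norm of the gradient of $\frac12\|H\|^2$. His main result [13, Theorem 4.8] is local convergence with Q-order 3/2 near a nondegenerate solution satisfying Assumption (A) below. His proof treats separately the acceptance of full steps, the confinement of the iterates, their convergence and their rate. The first of these relies on arguments from his global analysis.

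For smooth equations, parameters of this size are known to permit quadratic convergence. Fan and Yuan [5] proved this using the singular value decomposition. Fischer [7] and Behling and Fischer [1] argued through perturbed stationarity conditions; see also [11] and the survey [8]. The shortest earlier route known to us has three ingredients:

1. an error bound in terms of the gradient;
2. a bound on the step;
3. an estimate of the gradient at the new point, which compares the Jacobians at two consecutive iterates.

This pattern appears in [2] and, with a scaling matrix, in [6, Lemmas 1 and 7]. In those two papers the first ingredient is a hypothesis.

Our proof is closest to that route. The simplification is to keep the Jacobian fixed at the old point. A single inequality, Lemma 3.1, then replaces both the first and the third ingredient, and its proof is one inner product. When its two points coincide, it reduces to the familiar gradient error bound, as in [13, (4.6)]. The step is bounded by the comparison argument of [12]. One induction of the standard geometric kind then handles feasibility, the line search and convergence together. No matrix decomposition, perturbation theorem or global convergence result is used.

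Section 2 recalls the algorithm. Section 3 proves the theorem, with order 2, and compares it with Zhu's statement. Section 4, which is independent of that proof, gives a counterexample to the global statements [13, Theorems 3.3 and 3.4].

*Notations*: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathscr B_\delta(x)$ is the closed ball of radius $\delta$ about $x$. We write $\bar x$ for a point of $X^*$ nearest to $x$. The generalized Jacobian $\partial H(x)$ of Clarke [3] is the convex hull of the limits of Jacobians of $H$ at points tending to $x$.

## 2. Algorithm

Let $h(x)=\frac12\|H(x)\|^2$. Given $x\in\Omega$ and $V\in\partial H(x)$, put $g=V^{\mathrm T}H(x)$. For $x\in\operatorname{int}(\Omega)$, the scaling matrix of Coleman and Li [4] is $D=\operatorname{diag}(\gamma_1^{-1/2},\dots,\gamma_n^{-1/2})$, where

$$\gamma_i=\begin{cases}u_i-(x)_i&\text{if }(g)_i<0\text{ and }u_i<+\infty,\\ (x)_i-l_i&\text{if }(g)_i\ge0\text{ and }l_i>-\infty,\\ 1&\text{otherwise.}\end{cases}$$

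**Definition 2.1** ([4]). A point $x\in\Omega$ is *nondegenerate* if $l_i<(x)_i<u_i$ for every $i$ with $(g)_i=0$.

At a solution we have $g=0$. A solution is therefore nondegenerate exactly when it lies in $\operatorname{int}(\Omega)$.

**Algorithm** ([13])

**Initialization step.** Fix $\beta\in(0,\frac12)$, $\omega\in(0,1)$, $\eta>0$, an integer $M\ge0$ and $x_0\in\operatorname{int}(\Omega)$.

**Main step.** For $k=0,1,\dots$:

1. Choose $V_k\in\partial H(x_k)$, and form $g_k$, $D_k$ and $\nu_k=\eta\|g_k\|$. Stop if $g_k=0$.
2. Compute $d_k$ from
$$(V_k^{\mathrm T}V_k+\nu_kD_k^2)\,d_k=-g_k.\tag{2.1}$$
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\omega,\omega^2,\dots\}$ for which $x_k+\alpha d_k\in\Omega$ and
$$h(x_k+\alpha d_k)\le\max_{0\le j\le\min\{k,M\}}h(x_{k-j})+\alpha\beta\, g_k^{\mathrm T}d_k.\tag{2.2}$$
4. Set $x_{k+1}=x_k+\alpha_kd_k$ if this point is interior. Otherwise set $x_{k+1}=x_k+\theta_k\alpha_kd_k$ with some $\theta_k\in(0,1)$.

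**Remark 1.** Equation (2.1) is [13, (2.12)–(2.13)] multiplied by $D_k$, and (2.2) is the nonmonotone rule of [9]. As in [13, Remark 2], the generalized Jacobians are exact and the stopping tolerance is zero. Zhu also requires $\eta\ge1$ and restricts $\theta_k$, but we need neither condition. If the algorithm stops, we continue the sequence as a constant, with $d_k=0$.

## 3. The local convergence

Fix a nondegenerate solution $x^*$. The following hypothesis is Assumption (A3) of [13].

**Assumption (A).** There are $\delta,\tau_1,\tau_2,L>0$ such that, for all $x,z\in\mathscr B_\delta(x^*)\cap\Omega$ and all $V\in\partial H(x)$,

$$\tau_1\operatorname{dist}(x,X^*)\le\|H(x)\|,\tag{3.1}$$

$$\|H(z)-H(x)-V(z-x)\|\le\tau_2\|z-x\|^2,\tag{3.2}$$

$$\|H(z)-H(x)\|\le L\|z-x\|.\tag{3.3}$$

Decreasing $\delta$ if necessary, we take $\mathscr B_\delta(x^*)\subset\Omega$ and $\delta\le\tau_1/\tau_2$. Reductions of both kinds are also made in [13, Lemma 4.1] and its proof.

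Put $B=\mathscr B_{\delta/2}(x^*)$. If $x\in B$, then $\|\bar x-x\|\le\delta/2$, so $\bar x\in\mathscr B_\delta(x^*)$. Since $B$ is a compact subset of $\operatorname{int}(\Omega)$, and by (3.3), there are constants $\varrho,\chi$ such that

$$\|D\|\le\varrho,\qquad\|D^{-1}\|\le\chi,\qquad\|V\|\le L\qquad\text{for all }x\in B,\ V\in\partial H(x).$$

For given $x$ and $V$ we write $R(z)=H(z)-H(x)-V(z-x)$ for the remainder in (3.2).

**Lemma 3.1.** *Under Assumption* (A), *for all $x,y\in B$ and $V\in\partial H(x)$,*

$$\|H(y)\|\le\tau_1^{-1}\|V^{\mathrm T}H(y)\|+\tau_2\big(\|y-x\|^2+\|\bar y-x\|^2\big).\tag{3.4}$$

**Proof.** We may assume $H(y)\ne0$. Since $H(\bar y)=0$, we have $H(y)=V(y-\bar y)+R(y)-R(\bar y)$. The inner product with $H(y)$ gives

$$\|H(y)\|^2\le\|V^{\mathrm T}H(y)\|\,\|y-\bar y\|+\|H(y)\|\big(\|R(y)\|+\|R(\bar y)\|\big).$$

By (3.1), $\|y-\bar y\|\le\|H(y)\|/\tau_1$. Divide by $\|H(y)\|$ and apply (3.2). □

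We now use this inequality at $y=x$ and at $y=x+d$.

**Lemma 3.2.** *Under Assumption* (A) *there are constants $\tau_3,C>0$ with the following property. Let $x\in B$, $V\in\partial H(x)$ and $s=\operatorname{dist}(x,X^*)>0$. Then $g\ne0$, and the direction $d$ given by* (2.1) *satisfies*

(a) $\|d\|\le\tau_3s$;

(b) $\|H(x+d)\|\le Cs^2$, *provided that $x+d\in B$.*

**Proof.** (a) By (3.1) and (3.4) with $y=x$, we have $\tau_1s\le\|g\|/\tau_1+\tau_2s^2$, where $\tau_2s\le\tau_2\delta/2\le\tau_1/2$. Also $\|g\|\le L\|H(x)-H(\bar x)\|\le L^2s$. Hence $\nu=\eta\|g\|$ satisfies

$$\tfrac12\eta\tau_1^2s\le\nu\le\eta L^2s.\tag{3.5}$$

Equation (2.1) says that $d$ minimizes $p\mapsto\|H(x)+Vp\|^2+\nu\|Dp\|^2$. Comparison with $p=\bar x-x$, for which $H(x)+Vp=-R(\bar x)$, yields

$$\|Dd\|^2\le\frac{\tau_2^2s^4}{\nu}+\varrho^2s^2\le\Big(\frac{\tau_2}{\eta\tau_1}+\varrho^2\Big)s^2.$$

So (a) holds with $\tau_3=\chi\big(\tau_2/(\eta\tau_1)+\varrho^2\big)^{1/2}$.

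(b) Let $y=x+d$. By (2.1), $V^{\mathrm T}H(y)=-\nu D^2d+V^{\mathrm T}R(y)$. Thus (3.2), (3.5) and (a) give

$$\|V^{\mathrm T}H(y)\|\le(\eta L^2\varrho^2\tau_3+L\tau_2\tau_3^2)\,s^2.$$

Moreover $\|y-x\|\le\tau_3s$ and, since $\|\bar y-y\|\le\|\bar x-y\|\le s+\|d\|$, also $\|\bar y-x\|\le(1+2\tau_3)s$. Now (3.4) gives (b) with

$$C=\tau_1^{-1}(\eta L^2\varrho^2\tau_3+L\tau_2\tau_3^2)+\tau_2\big(\tau_3^2+(1+2\tau_3)^2\big).\qquad\square$$

To state the main result, set

$$\sigma=\frac{\tau_1\sqrt{1-2\beta}}{2C},\qquad r=\min\Big\{\frac{\delta}{2(1+2\tau_3)},\ \sigma\Big\}.\tag{3.6}$$

**Theorem 3.3.** *Let Assumption* (A) *hold at a nondegenerate solution $x^*$, and let $x_0\in\mathscr B_r(x^*)$. Then $x_{k+1}=x_k+d_k$ for every $k$, the iterates converge to a solution $x_\infty\in\mathscr B_{\delta/2}(x^*)$ of* (1.1), *and*

$$\|x_{k+1}-x_\infty\|\le\frac{2\tau_3C}{\tau_1}\,\|x_k-x_\infty\|^2\qquad\text{for all }k.$$

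*In particular, the convergence is Q-superlinear of order 3/2.*

**Proof.** Put $s_k=\operatorname{dist}(x_k,X^*)$. We show by induction that

$$s_k\le\sigma,\qquad\|x_k-x^*\|+2\tau_3s_k\le\delta/2.\tag{3.7}$$

For $k=0$ this follows from $s_0\le\|x_0-x^*\|\le r$. Suppose that it holds for $k$. If $s_k=0$, the sequence is constant from then on, so let $s_k>0$.

By (3.7) and Lemma 3.2(a), the point $y=x_k+d_k$ lies in $B\subset\operatorname{int}(\Omega)$. By (3.1) and Lemma 3.2(b),

$$\tau_1\operatorname{dist}(y,X^*)\le\|H(y)\|\le Cs_k^2\le\tfrac12\sqrt{1-2\beta}\;\tau_1s_k\le\sqrt{1-2\beta}\,\|H(x_k)\|.\tag{3.8}$$

Multiplying (2.1) by $d_k^{\mathrm T}$ gives $\|V_kd_k\|^2\le-g_k^{\mathrm T}d_k\le\|H(x_k)\|\,\|V_kd_k\|$. Hence $-g_k^{\mathrm T}d_k\le\|H(x_k)\|^2=2h(x_k)$, and (3.8) yields

$$h(y)\le(1-2\beta)h(x_k)\le h(x_k)+\beta g_k^{\mathrm T}d_k.$$

So $\alpha=1$ passes the test (2.2), and $x_{k+1}=y$. By (3.8),

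$$s_{k+1}\le(C/\tau_1)s_k^2\le s_k/2.\tag{3.9}$$

In passing from $k$ to $k+1$, the term $\|x_k-x^*\|$ grows by at most $\tau_3s_k$, while $2\tau_3s_k$ falls by at least as much. This completes the induction.

By Lemma 3.2(a) and (3.9), $\sum_{j\ge k}\|d_j\|\le2\tau_3s_k$. The iterates therefore converge to some $x_\infty\in B$, with $\|x_k-x_\infty\|\le2\tau_3s_k$ for all $k$. Since $s_k\to0$, we have $x_\infty\in X^*$. Consequently

$$\|x_{k+1}-x_\infty\|\le2\tau_3s_{k+1}\le\frac{2\tau_3C}{\tau_1}s_k^2\le\frac{2\tau_3C}{\tau_1}\|x_k-x_\infty\|^2.\qquad\square$$

**Remark 2.** The only property of the maximum in (2.2) that we used is that it is at least $h(x_k)$. The induction can therefore start at any iterate lying in $\mathscr B_r(x^*)$. In particular, if $x^*$ is an accumulation point of a sequence generated from an arbitrary starting point, then full steps are eventually taken and the whole sequence converges Q-quadratically to $x^*$. Thus the argument also covers Theorems 4.3, 4.6 and 4.7 of [13]. Nondegeneracy of the limit, which is assumed in [13, Theorem 4.8], is automatic because $B\subset\operatorname{int}(\Omega)$.

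**Remark 3** (The radius). Zhu states his theorem with the radius

$$r'=\min\Big\{\frac{\delta}{2(1+3\tau_3)},\ \frac{2}{3\tau_5^2}\Big\}.$$

Here $\tau_3$ and $\tau_5$ are constants, asserted to exist in his Lemmas 4.1 and 4.4, such that $\|d\|\le\tau_3s$ on $B$ and $\operatorname{dist}(x+d,X^*)\le\tau_5s^{3/2}$ for full steps within $B$.

Our $\tau_3$ and $\tau_5=(1+\tau_3)/\sqrt\sigma$ are such constants. Indeed, $\operatorname{dist}(x+d,X^*)$ is at most $(C/\tau_1)s^2\le s^2/(2\sigma)$, which suffices for $s\le\sigma$. It is also at most $(1+\tau_3)s$, which suffices for $s\ge\sigma$. With these constants $r'\le r$, so Theorem 3.3 contains his statement with its formula for the radius.

The particular values of $\tau_3$ and $\tau_5$ computed inside the proofs of [13] cannot be kept, because they omit the bound $\chi$ on $\|D^{-1}\|$. To see this, take $H(a,b)=a+\epsilon b$ on $[-2,2]\times[-N,N]$ and $x^*=0$, with $0<\epsilon\le1$ and $N\ge2$. Assumption (A) holds with $\delta=\tau_1=1$, $\tau_2=\frac12$ and $L=2$, and those values give an $r'$ independent of $\epsilon$ and $N$. From $x_0=(r',0)$ we obtain

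$$d_0=-\frac{r'\,(2+r',\ \epsilon N)}{\nu_0+2+r'+\epsilon^2N}\longrightarrow(0,-r'/\epsilon),\qquad H(x_0+d_0)\longrightarrow0\qquad(N\to\infty).$$

For $\epsilon<r'$ and large $N$, this step is accepted and leaves $\mathscr B_\delta(x^*)$, the only region that Assumption (A) controls.

## 4. The global convergence statements

Theorems 3.3 and 3.4 of [13] assert that the lower limit and the limit, respectively, of $\|D_k^{-1}g_k\|$ are zero. Their hypotheses are the following:

- $H$ is semismooth;
- the iterates lie in the level set $\{x\in\Omega\mid h(x)\le h(x_0)\}$, which is compact;
- $D^{-1}$ and $\partial H$ are bounded on this set;
- every point of $\Omega$ is nondegenerate.

These hypotheses do not suffice, even for a smooth system that has a solution. Let $\phi:\mathbb R\to\mathbb R$ be smooth, with $\phi(a)=1$ for $a\le\frac34$ and $\phi(1)=0$. On $\Omega=[0,\infty)\times\mathbb R$ define

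$$H(a,b)=\big(a-1,\ \ b-3,\ \ 5\phi(a)\cos(a+b),\ \ 5\phi(a)\sin(a+b)\big),$$

which vanishes at $(1,3)$.

**Proposition 4.1.** *For this system, with $\eta=1$ and $x_0=(\frac14,0)$, the four hypotheses above hold, but $\|D_k^{-1}g_k\|\ge2$ for all $k$.*

**Proof.** We have $2h(a,b)=(a-1)^2+(b-3)^2+25\phi(a)^2$. Hence the level set is compact, and $D^{-1}$ and the Jacobian are bounded on it. Each $d_k$ is a descent direction of the smooth function $h$ at an interior point, so the line search terminates, and (2.2) keeps the iterates in the level set. On the only boundary face, $a=0$, we have $(g)_1=-1$. Thus every point of $\Omega$ is nondegenerate.

Let $T=\{(a,b)\mid a\ge0,\ b\ge0,\ 2a+b\le1\}$, which contains $x_0$. Suppose that $x_k=(a,b)\in T$, and put $p=1-a\in(0,1]$ and $q=3-b\in[2,3]$. Then

$$g_k=-(p,q),\qquad D_k=I,\qquad V_k^{\mathrm T}V_k=I+25\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

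With $\mu=1+\nu_k\le1+\sqrt{10}<5$, equation (2.1) gives

$$\mu(\mu+50)\,d_k=\big(\mu p-25(q-p),\ \ \mu q+25(q-p)\big).$$

Since $q-p\ge1$ and $\mu(2p+q)<25$, we get $(d_k)_2>0$ and $2(d_k)_1+(d_k)_2<0$. The next iterate is feasible, so it again lies in $T$. Thus all iterates lie in $T$, where $\|D_k^{-1}g_k\|\ge q\ge2$. □

In this example $d_k$ points toward the bound $a=0$ although $-g_k$ points away from it. The argument following (3.11) in [13] overlooks this possibility. Theorem 3.3 is unaffected, because its proof uses no global result and its iterates stay in a compact subset of $\operatorname{int}(\Omega)$.
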